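# On Exact Conditions and the Best Rate of Strong Consistency for Stochastic Optimization and Statistical Learning in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper concerns sample average approximation with Tikhonov regularization for convex stochastic optimization in a Reproducing Kernel Hilbert Space (RKHS). We find a necessary and sufficient condition on regularization parameters $\lambda_m\to0$ under which, for every problem, the approximate solutions converge uniformly with probability one to the solution of minimal norm. For regular sequences it reads $m\lambda_m^2/\ln\ln m\to\infty$, where $m$ is the sample size. At the critical order we determine all limit points of the approximate solutions and the exact threshold constant of each problem. Finally, a data-dependent parameter combines almost sure uniform convergence with a mean error of order $\sqrt{(\ln\ln m)/m}$, and no method with this convergence property has a worst-case error of smaller order.

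**Keywords:** stochastic optimization, RKHS, support vector machine, regularization, normal solution, law of the iterated logarithm.

## 1. Introduction

A stochastic optimization problem in decision rules asks for the function of the observed situation that has the smallest expected cost. Regression and classification are problems of the same kind. Suppose that the rules are taken from a RKHS and the distribution is known only through $m$ observations. The support vector method then minimizes the average observed cost plus a penalty $\lambda_m\|f\|^2$. We ask how fast $\lambda_m$ may tend to zero if the computed rules themselves are to converge with probability one.

Norkin and Keyzer (2009; Theorems 2, 3) treat convex Lipschitz costs. They prove almost sure uniform convergence to the normal (minimal norm) solution when
$$m\lambda_m^4/\ln m\to\infty,$$
with a mean error in the objective of order $(\ln m)^\varepsilon m^{-1/4}$, $\varepsilon>1/4$.

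Learning theory provides sharper estimates. The stability bound for regularized minimizers and Hoeffding's inequality in Hilbert space (Steinwart and Christmann, 2008; Ch. 5, 6) give the same convergence when
$$m\lambda_m^2/\ln m\to\infty .$$
This is the weakest general condition known to us. Combettes *et al.* (2018) give related sufficient conditions in Banach spaces. Objective values are easier to handle. They converge almost surely if $m\lambda_m/\ln m\to\infty$, by the bound of Sridharan *et al.* (2008), and $\lambda_m\asymp m^{-1/2}$ gives the minimax mean error $O(m^{-1/2})$ (Shalev-Shwartz *et al.*, 2010).

In mathematical statistics, iterated logarithm thresholds are known for other selection problems. The closest result is that of Blanchard and Jaffe (2022). They find the critical tolerance, with its constant, at which empirical near-minimizers recover a whole set of Fréchet means, in spaces with compact balls and under an entropy condition. In model selection, Yang (2005) shows that consistency conflicts with the minimax rate, and van der Pas and Grünwald (2018) reconcile the two up to a factor $\ln\ln m$.

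In the present paper we show that the regularized minimizer is asymptotically the projection of a sample mean onto the solution set. This has three consequences.

1. To an arbitrary sequence $\lambda_m\to0$ we attach an index $\gamma\in[0,\infty]$. Almost sure uniform convergence holds for all problems if and only if $\gamma=0$. It holds for all uniquely solvable problems if and only if $\gamma<\infty$. Necessity holds in every infinite dimensional RKHS of the class considered, already for median regression.
2. For $\gamma<\infty$ we identify the set of limit points. A given problem is solved consistently exactly when $\gamma\tau^2\le2$, where $\tau$ is an explicit characteristic of the problem.
3. The best order of the worst-case mean error that is compatible with almost sure uniform convergence is $\sqrt{(\ln\ln m)/m}$. In particular, no estimator combines such convergence with the minimax order $m^{-1/2}$.

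No entropy, smoothness, source or growth conditions are used, and $\lambda_m$ need not be monotone.

Section 2 collects preliminaries. Section 3 states the problem and the projection formula. Section 4 contains the convergence theorems. Section 5 applies them to learning and gives the lower bounds, and Section 6 concludes. The theorems are proved in the Appendix.

## 2. Reproducing Kernel Hilbert Spaces

DEFINITION 1 (Aronszajn, 1950). A Hilbert space $H$ of real functions on $X\subseteq R^n$ is a RKHS with kernel $k$ if $k_x:=k(\cdot,x)\in H$ and $f(x)=\langle f,k_x\rangle$ for all $x\in X$, $f\in H$.

Throughout, the functions in $H$ are continuous and $k(x,x)\le K^2$ for some $K>0$. The norm of $H$ is written $\|\cdot\|$. Since $\|f\|_\infty\le K\|f\|$, convergence in norm implies uniform convergence.

PROPOSITION 1. The space $H$ is separable. If it is infinite dimensional, there are points $\bar x_1,\bar x_2,\dots$ such that only the zero element of $H$ vanishes at all of them, and for each $r$ there is $v_r=\sum_{i\le r}\alpha_{ri}k_{\bar x_i}$ with $v_r(\bar x_r)=1$ and $v_r(\bar x_i)=0$ for $i<r$.

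*Proof.* Let $x$ run through a dense sequence in $X$. By continuity, only zero is orthogonal to all the corresponding $k_x$. Delete each $k_x$ that lies in the span of its predecessors. The Gram matrices of the remaining elements are invertible, which gives $v_r$. ∎

We also use the following fact about subgradients.

PROPOSITION 2 (Clarke, 1983; Theorem 2.7.2). Let $g(\omega,f)$ be integrable in $\omega$ and convex in $f\in H$. Let it be Lipschitz in $f$ on a neighborhood of $h$, with an integrable constant. Then every subgradient of $Eg(\omega,\cdot)$ at $h$ equals $E\zeta$ for some measurable $\zeta$ with $\zeta(\omega)\in\partial g(\omega,h)$ almost surely (a.s.).

## 3. Stochastic Optimization in Reproducing Kernel Hilbert Spaces

On a probability space $(\Omega,\mathcal B,P)$ consider the problem
$$R(f):=Eg(\omega,f)\to\min_{f\in F}.\tag{1}$$
Given independent observations $\omega^1,\omega^2,\dots$ with law $P$, it is approximated by
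$$R_m(f)+\lambda\|f\|^2\to\min_{f\in F},\qquad R_m(f):=\frac1m\sum_{i=1}^m g(\omega^i,f).\tag{2}$$

ASSUMPTION A (solvability). The set $F\subseteq H$ is closed and convex, and the solution set $F^*$ of (1) is nonempty.

ASSUMPTION B (properties of the integrand). Each $g(\cdot,f)$ is integrable. Each $g(\omega,\cdot)$ is convex and is Lipschitz on every ball $\{\|f\|\le r\}$ with a constant $L_r(\omega)$, where $EL_r^2<\infty$.

For the rate of convergence we use a special case of B.

ASSUMPTION C (Lipschitz cost). We have $g(\omega,f)=c(\omega,f(x(\omega)))$, where $c$ and $x\colon\Omega\to X$ are measurable, $c(\cdot,0)$ is integrable, and $c(\omega,\cdot)$ is convex and Lipschitz with constant $L>0$.

The setting of Norkin and Keyzer (2009) satisfies A and C, with $F$ equal to $H$ or to a ball.

For $\lambda>0$ problem (2) has a unique solution $f_m^\lambda$, the *kernel minimizer*. Let $\Pi$ be the metric projection onto the closed convex set $F^*$. The *normal minimizer* is $f^*=\Pi(0)$.

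Since $R$ is convex and continuous, there is $a\in\partial R(f^*)$ with $\langle a,f-f^*\rangle\ge0$ on $F$. By Proposition 2, $a=E\zeta$ with $\zeta(\omega)\in\partial g(\omega,f^*)$. Fix such a $\zeta$ and put
$$\xi=\zeta-a,\qquad z_m^\lambda=-\frac1{2\lambda m}\sum_{i=1}^m\xi(\omega^i).$$
By B, $E\|\xi\|^2<\infty$. Let $\Sigma$ be the covariance operator of $\xi$, and put
$$\mathcal E=\{\Sigma^{1/2}u:\|u\|\le1\},\qquad \sigma(v)=\langle\Sigma v,v\rangle^{1/2}.$$
The ellipsoid $\mathcal E$ is compact, and $\sigma$ is its support function. Once a sequence $\{\lambda_m\}$ is given, we write $f_m=f_m^{\lambda_m}$ and $z_m=z_m^{\lambda_m}$.

**Theorem 1** (projection formula). *Under Assumptions A, B there is an event of probability one on which the following holds. Let $M$ be any infinite set of sample sizes, and let $\lambda_m\to0$, $m\in M$, be any positive numbers for which $\{z_m:m\in M\}$ is relatively compact. Then*
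$$\|f_m-\Pi(z_m)\|\to0,\qquad m\in M,\ m\to\infty .$$

Thus the speed of $\lambda_m$ matters only through the sample mean $z_m$.

COROLLARY 1 (limit law). Under A, B, let $\{\lambda_m\}$ be deterministic with $\sqrt m\,\lambda_m\to\Lambda\in(0,\infty)$. Then $f_m$ converges in distribution in $H$ to $\Pi(Z/(2\Lambda))$, where $Z$ is centered Gaussian with covariance $\Sigma$.

## 4. Strong Consistency of Kernel Minimizers

Almost sure convergence is governed by two numbers. One describes the sequence of parameters and the other describes the problem.

DEFINITION 2. For a deterministic positive sequence $\{\lambda_m\}$ let $I_j=\{m:2^j\le m<2^{j+1}\}$ and $q_j=\min_{m\in I_j}m\lambda_m^2$. The *index* of the sequence is
$$\gamma=\inf\Big\{t>0:\ \sum_j e^{-tq_j}<\infty\Big\},\qquad\inf\emptyset=\infty .$$

If $m\lambda_m^2/\ln\ln m\to\kappa\in[0,\infty]$, then $q_j/\ln j\to\kappa$ and $\gamma=1/\kappa$. In particular, the sequence
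$$\mu_m=\sqrt{(\ln\ln m)/m},\qquad m\ge16,$$
with arbitrary initial terms, has index one.

DEFINITION 3. The *sensitivity* $\tau\in[0,\infty]$ of problem (1) is the infimum of those $t\ge0$ for which
$$\big(E[g(\omega,f)-g(\omega,f^*)]^2\big)^{1/2}\le t\,\langle f^*,f-f^*\rangle\quad\text{for all }f\in F^*.$$

The inner product on the right is nonnegative because $f^*=\Pi(0)$. We have $\tau=0$ exactly when all solutions have a.s. the same cost, for instance when the solution is unique. We use the convention $0\cdot\infty=0$.

**Theorem 2** (limit points of kernel minimizers). *Let Assumptions A, B hold, $\lambda_m\to0$ and $\gamma<\infty$. With probability one, $\{f_m\}$ is relatively compact in $H$ and its set of limit points is*
$$\Pi\big(\sqrt{\gamma/2}\;\mathcal E\big).$$

**Theorem 3** (criterion of strong consistency). *Let Assumptions A, B hold and $\lambda_m\to0$.*

(i) *If $\gamma<\infty$ and $\gamma\tau^2\le2$, then with probability one $f_m\to f^*$ in norm, and hence uniformly.*

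(ii) *If $\tau>0$ and $\gamma\tau^2>2$, then with probability one $f_m$ does not converge to $f^*$ in norm. If also $\gamma<\infty$, there is a point $x$ at which $f_m(x)$ a.s. has no limit.*

So $\gamma=0$, and in particular $m\lambda_m^2/\ln\ln m\to\infty$, suffices for every problem. For $\lambda_m=\Lambda\mu_m$ with $\Lambda>0$, uniform convergence holds if and only if
$$\Lambda\ge\tau/\sqrt2 .$$

In the remaining case $\tau=0$, $\gamma=\infty$, the two numbers do not determine the answer. If $\xi=0$, Theorem 1 gives convergence for every $\lambda_m\to0$. On the other hand, Theorem 5 gives a counterexample for every sequence with $\gamma=\infty$.

COROLLARY 2 (data-dependent parameters). Under A, B, let $\lambda_m>0$ be random with $\lambda_m\to0$ a.s. Suppose that $\lambda_m/\mu_m\to\infty$ a.s., or that $\tau=0$ and $\liminf\lambda_m/\mu_m>0$ a.s. Then $\|f_m-f^*\|\to0$ a.s.

We now turn to the mean error. Following the residual principle of Morozov (1966), define $\hat f_m$ as the solution of
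$$\|f\|^2\to\min,\qquad f\in F,\quad R_m(f)\le R_m(f_m^{\mu_m})+2L^2K^2\mu_m.\tag{3}$$
The point $f_m^{\mu_m}$ satisfies the inequality strictly, so a Lagrange multiplier exists. Hence $\hat f_m$ is a kernel minimizer with a data-dependent $\lambda\in(0,\infty]$, where $\lambda=\infty$ stands for the element of $F$ of least norm.

**Theorem 4** (strong consistency with the best rate). *Under Assumptions A, C, with probability one $\hat f_m\to f^*$ in norm and uniformly. For all $m\ge16$,*
$$ER(\hat f_m)-R(f^*)\le\big(\|f^*\|^2+3L^2K^2\big)\sqrt{\frac{\ln\ln m}{m}}.\tag{4}$$

Rule (3) requires no knowledge of $\tau$ or $\|f^*\|$.

## 5. Applications to Statistical Learning

In this section $\omega=(x,y)$.

### 5.1. *Kernel Regression*

The quadratic cost $(y-f(x))^2$ satisfies B whenever $Ey^2<\infty$. By strict convexity any two solutions coincide almost everywhere, so $\tau=0$. Under A, every sequence $\lambda_m\to0$ of finite index therefore gives almost sure uniform convergence.

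For median regression, $g(\omega,f)=|y-f(x)|$, the sensitivity can be positive. Let $x$ be fixed with $k(x,x)>0$, and let $y$ take the values $y_0\in(0,1)$ and $1$ with equal probabilities. Then
$$F^*=\{f:y_0\le f(x)\le1\},\qquad f^*=y_0k_x/k(x,x),\qquad \tau=k(x,x)/y_0 .$$

Median regression also shows that the results of Section 4 cannot be improved. In the next two theorems, $H$ is any fixed infinite dimensional space as in Section 2, $F=H$ and $g(\omega,f)=|y-f(x)|$. The law $P$ ranges over distributions on $X\times[-1,1]$ for which (1) is solvable.

**Theorem 5** (necessary and sufficient conditions). *Let $\lambda_m\to0$ have index $\gamma$.*

(i) *$\|f_m-f^*\|_\infty\to0$ a.s. for every $P$ if and only if $\gamma=0$.*

(ii) *$\|f_m-f^*\|_\infty\to0$ a.s. for every $P$ with a unique solution if and only if $\gamma<\infty$.*

By estimators we mean arbitrary measurable maps $\tilde f_m\colon\Omega^m\to H$. Their worst-case mean error is
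$$e_m(\rho)=\sup\big\{ER(\tilde f_m)-R(f^*):\ P\text{ with }\|f^*\|\le\rho\big\}.$$

**Theorem 6** (lower bound for all methods).

(i) *Suppose that $\|\tilde f_m-f^*\|_\infty\to0$ a.s. for every $P$ with a unique solution. Then $\limsup_m e_m(\rho)/\mu_m>0$ for some $\rho<\infty$.*

(ii) *If $\tilde f_m=f_m^{\lambda_m}$ with deterministic $\lambda_m\to0$ and $\gamma=0$, then $\limsup_m e_m(\rho)/\mu_m=\infty$ for some $\rho<\infty$.*

Thus the order in (4) cannot be replaced by $o(\mu_m)$. Moreover, no deterministic sequence $\lambda_m\to0$ has both properties stated in Theorem 4.

### 5.2. *Kernel Binary Classifiers*

Let $y\in\{0,1\}$ and $g(\omega,f)=|y-f(x)|$, and assign label 1 to $x$ when $f_m(x)>1/2$. Suppose that the conditions of Theorem 3(i) hold, and let $\varepsilon>0$. Then a.s., from some $m$ on, this classifier agrees with that of $f^*$ on the whole set $\{|f^*-1/2|\ge\varepsilon\}$. The same holds for $\hat f_m$, whatever the value of $\tau$.

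## 6. Conclusions

Kernel minimizers behave asymptotically like projections of a sample mean onto the solution set. This yields exact conditions on the regularization parameter for almost sure uniform convergence, and it describes the oscillations at the critical order $\sqrt{(\ln\ln m)/m}$. The same order is the best worst-case mean error available to a strongly uniformly consistent method, and a residual rule attains it. We do not claim that the constant in (4) is optimal.

## Appendix: Proofs

The usual analysis compares $f_m^\lambda$ with the minimizer of $R+\lambda\|\cdot\|^2$ and gives upper bounds only. Here we subtract a linear term from $R_m$, so that the remainder is minimal on all of $F^*$, and move that term into the penalty. The standard argument for deterministic Tikhonov selection (see Attouch, 1996) then applies along each sample path. Probabilities for the sequence of observations are denoted by $\Pr$.

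### A1. The Projection Formula

Put
$$d(\omega,f)=g(\omega,f)-g(\omega,f^*)-\langle\xi(\omega),f-f^*\rangle,\qquad D_m(f)=\frac1m\sum_{i=1}^m d(\omega^i,f).$$
Then for every $\lambda>0$,
$$D_m(f)=R_m(f)-R_m(f^*)+2\lambda\langle z_m^\lambda,f-f^*\rangle.\tag{5}$$

**Lemma 1** (basic inequalities). *For $h\in F^*$,*
$$E[g(\omega,h)-g(\omega,f^*)]^2=\sigma(h-f^*)^2.\tag{6}$$
*With probability one, for all $m$, $\lambda>0$ and $h\in F^*$,*
$$0\le D_m(f_m^\lambda)\le2\lambda\langle f_m^\lambda-z_m^\lambda,\,h-f_m^\lambda\rangle,\tag{7}$$
$$\|f_m^\lambda-h\|^2\le\langle z_m^\lambda-h,\,f_m^\lambda-h\rangle.\tag{8}$$

*Proof.* The subgradient inequality gives $d(\omega,f)\ge\langle a,f-f^*\rangle\ge0$ on $F$, for almost all $\omega$. For $h\in F^*$ we have $Ed(\omega,h)=0$, so $d(\omega,h)=0$ a.s. This proves (6). By separability and continuity, with probability one every $D_m$ is nonnegative on $F$ and vanishes on all of $F^*$.

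Write $u=f_m^\lambda$ and $z=z_m^\lambda$. By (5), $u$ minimizes $D_m(f)+\lambda\|f-z\|^2$ over $F$. Compare $u$ with $u+t(h-u)$, $0<t\le1$. Convexity and $D_m(h)=0$ give
$$D_m(u)+\lambda\|u-z\|^2\le(1-t)D_m(u)+\lambda\|u-z+t(h-u)\|^2 .$$
Rearranging, dividing by $t$ and letting $t\to0$ gives (7). Inequality (8) is another way of writing $\langle u-z,h-u\rangle\ge0$. ∎

The next lemma is a form of the epi-consistency theorem of King and Wets (1991).

**Lemma 2** (lower limit of empirical risks). *With probability one, $R_m(f^*)\to R(f^*)$, and $\liminf R_m(u_m)\ge R(u)$ along any subsequence on which $u_m\to u$ weakly.*

*Proof.* For each $h$ in a countable dense subset of $H$ containing $f^*$, choose $a_h\in\partial R(h)$. Write $a_h=E\zeta_h$ as in Proposition 2. By the strong law of large numbers in $H$, a.s. $R_m(h)\to R(h)$ and $m^{-1}\sum_i\zeta_h(\omega^i)\to a_h$ in norm, for all these $h$. Since
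$$R_m(u_m)\ge R_m(h)+\Big\langle \frac1m\sum_{i=1}^m\zeta_h(\omega^i),\,u_m-h\Big\rangle,$$
we get $\liminf R_m(u_m)\ge R(h)+\langle a_h,u-h\rangle$. Now let $h\to u$. The $a_h$ stay bounded because $R$ is Lipschitz on balls. ∎

*Proof of Theorem 1.* We work on the events of Lemmas 1 and 2. It suffices to show that every subsequence of $M$ has a further subsequence along which the assertion holds.

Choose one with $z_m\to z$, and put $h=\Pi(z)$. By (8) the $f_m$ are bounded, so we may also assume that $f_m\to u\in F$ weakly. By (7), $D_m(f_m)\to0$, and then $R_m(f_m)\to R(f^*)$ by (5). Lemma 2 gives $u\in F^*$. From (8),
$$\limsup\|f_m-h\|^2\le\langle z-h,u-h\rangle\le0,$$
where the last inequality is the defining property of $h=\Pi(z)$. Finally, $\Pi(z_m)\to h$ by continuity of $\Pi$. ∎

*Proof of Corollary 1.* By the central limit theorem in Hilbert space, $z_m$ converges in distribution to $Z/(2\Lambda)$. Hence for $\varepsilon>0$ there is a compact set $\mathcal K$ with $\Pr\{z_m\notin\mathcal K\}\le\varepsilon$ for all $m$. By Theorem 1, $\|f_m-\Pi(z_m)\|\,1\{z_m\in\mathcal K\}\to0$ a.s. Therefore $f_m-\Pi(z_m)\to0$ in probability, and the claim follows from continuity of $\Pi$. ∎

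### A2. Bounds and Limit Points for Sample Means

We need a law of the iterated logarithm for arbitrary norming sequences. Einmahl and Li (2008; Theorem 5) treat regular norming sequences, and Weber (1990) treats subsequences. Lemmas 4 and 5 adapt this classical scheme to our situation.

**Lemma 3** (Einmahl and Li, 2008; Theorem 4 with $s=3$, $\eta=1$). *Let $Y_1,\dots,Y_n$ be independent centered random elements of a separable Hilbert space with finite third moments. Put $V=\sup_{\|v\|\le1}\sum_iE\langle Y_i,v\rangle^2$. For $\delta,u>0$,*
$$\Pr\Big\{\max_{m\le n}\Big\|\sum_{i\le m}Y_i\Big\|\ge2E\Big\|\sum_{i\le n}Y_i\Big\|+u\Big\}\le e^{-u^2/((2+\delta)V)}+\frac{C_\delta}{u^3}\sum_{i\le n}E\|Y_i\|^3,$$
*where $C_\delta$ depends only on $\delta$.*

**Lemma 4** (iterated logarithm law with arbitrary norming). *Let $\eta,\eta_1,\eta_2,\dots$ be i.i.d. centered elements of a separable Hilbert space with $E\|\eta\|^2<\infty$. Put $S_m=\sum_{i\le m}\eta_i$ and $s^2=\sup_{\|v\|\le1}E\langle\eta,v\rangle^2$. For any positive sequence $\{\lambda_m\}$ of index $\gamma<\infty$, almost surely:*

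(a) $\limsup\|S_m\|/(m\lambda_m)\le s\sqrt{2\gamma}$;

(b) *if $\eta$ is real valued,* $\limsup S_m/(m\lambda_m)=s\sqrt{2\gamma}$.

*Proof.* We may assume $s>0$. Since $\gamma<\infty$, we have $q_j\to\infty$. Also $m\lambda_m\ge\sqrt{mq_j}$ on $I_j$.

*Truncation.* Let $\eta_i^{(j)}$ be $\eta_i1\{\|\eta_i\|\le2^{j/2}\}$ minus its mean, and let $S_m^{(j)}$ be the corresponding sums. Put
$$\varepsilon_j=E\min\{2^{-j/2}\|\eta\|^3,\ 2^{j/2}\|\eta\|\}.$$
Summing two geometric series gives $\sum_j\varepsilon_j\le7E\|\eta\|^2$. Moreover,
$$E\|\eta^{(j)}\|^3\le8\cdot2^{j/2}\varepsilon_j,\qquad E\|\eta-\eta^{(j)}\|\le2\cdot2^{-j/2}\varepsilon_j.\tag{9}$$
By the second bound, $2^{-j/2}\max_{m<2^{j+1}}\|S_m-S_m^{(j)}\|$ has mean at most $4\varepsilon_j$. These means are summable, so a.s.
$$\max_{m<2^{j+1}}\|S_m-S_m^{(j)}\|=o(2^{j/2}).\tag{10}$$

*Part (a).* Fix $t>\gamma$ and an integer $N\ge1$, and put $\rho=2^{1/N}$. Split $I_j$ into the $N$ pieces $2^j\rho^l\le m<2^j\rho^{l+1}$. Let $n$ be the largest element of a nonempty piece. Apply Lemma 3 to the $\eta_i^{(j)}$ with $2+\delta=2\rho$, using $V\le ns^2$ and (9). This gives
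$$\Pr\Big\{\max_{m\le n}\|S_m^{(j)}\|\ge2\sqrt{nE\|\eta\|^2}+s\sqrt{2\rho tnq_j}\Big\}\le e^{-tq_j}+C\varepsilon_j,$$
with $C$ independent of $j$ and of the piece. The right side is summable over all pieces.

On each piece $n\le\rho m$. The Borel–Cantelli lemma, (10) and $q_j\to\infty$ therefore give $\limsup\|S_m\|/(m\lambda_m)\le\rho s\sqrt{2t}$. Let $N\to\infty$ and $t\downarrow\gamma$.

*Part (b).* In view of (a), it remains to prove the lower bound when $\gamma>0$. Fix $0<t<t'<\gamma$ and an integer $N\ge2$. There is a residue class $J$ modulo $N$ with $\sum_{j\in J}e^{-t'q_j}=\infty$. For $j\in J$, $j\ge N$, let $m_j\in I_j$ attain $q_j$, and put
$$n_j=2^{j-N+1},\qquad l_j=m_j-n_j\ge(1-2^{1-N})m_j\ge2^{j-1}.$$

The variables $U_j=S_{m_j}^{(j)}-S_{n_j}^{(j)}$, $j\in J$, are independent because $m_{j-N}<n_j$. The variance $s_j^2$ of $\eta^{(j)}$ tends to $s^2$. Let $\Phi$ be the standard normal distribution function. By the Berry–Esseen theorem and (9), for large $j$,
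$$\Pr\{U_j>s_j\sqrt{2tl_jq_j}\}\ge1-\Phi\big(\sqrt{2tq_j}\big)-C\varepsilon_j\ge e^{-t'q_j}-C\varepsilon_j .$$
By the second Borel–Cantelli lemma, a.s. infinitely many of these events occur.

The sequence $\lambda'_m=(q_{i+N-1}/m)^{1/2}$, $m\in I_i$, also has index $\gamma$. Part (a) applied to it gives $\limsup|S_{n_j}|/\sqrt{n_jq_j}\le s\sqrt{2\gamma}$. Together with (10) and $m_j\lambda_{m_j}=\sqrt{m_jq_j}$, this yields
$$\limsup_j\frac{S_{m_j}}{m_j\lambda_{m_j}}\ge s\sqrt{2t(1-2^{1-N})}-2^{(1-N)/2}s\sqrt{2\gamma}.$$
Let $N\to\infty$ and $t\uparrow\gamma$. ∎

**Lemma 5** (limit points of $z_m$). *Let $\{\lambda_m\}$ be a positive sequence of index $\gamma<\infty$, and put $b=\sqrt{\gamma/2}$. Almost surely $\{z_m\}$ is relatively compact and its set of limit points is $b\mathcal E$.*

*Proof.* Fix an orthonormal basis, and let $W_n$ be the orthogonal projection that deletes the first $n\ge0$ coordinates. By Lemma 4(a),
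$$\limsup_m\|W_nz_m\|\le b\,(E\|W_n\xi\|^2)^{1/2}.$$
The right side is finite and tends to zero as $n\to\infty$. This proves relative compactness.

By Lemma 4(b), $\limsup\langle z_m,v\rangle=b\sigma(v)$ for all $v$ in a countable dense set. By boundedness the same holds for all $v$. Hence all limit points lie in $b\mathcal E$. If $\sigma(v)=1$, the functional $\langle\cdot,v\rangle$ attains its maximum over $b\mathcal E$ only at $b\Sigma v$, so $b\Sigma v$ is a limit point.

For $\sigma(v)<1$ we add a coordinate, a device due to Finkelstein (1971). Apply what has been proved to $(\xi,\epsilon)\in H\oplus R^1$, where $\epsilon$ is an independent random sign, and to the direction $(v,\sqrt{1-\sigma(v)^2})$. It follows again that $b\Sigma v$ is a.s. a limit point of $\{z_m\}$.

The range of $\Sigma^{1/2}$ is dense in the orthogonal complement of its null space. Hence countably many points $b\Sigma v$ with $\sigma(v)\le1$ are dense in $b\mathcal E$. Since the set of limit points is closed, the proof is complete. ∎

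**Lemma 6** (majorants of a sequence of infinite index). *If $\gamma=\infty$, then for every $\beta\in(0,\infty)$ there is a sequence $\nu_m\ge\lambda_m$ of index $\beta$.*

*Proof.* Choose successively integers $u_r\ge r$ and disjoint sets $J_r$ of $\lceil e^{\beta u_r}\rceil$ indices such that $q_j\le u_r$ on $J_r$. Suppose that step $r$ were impossible. Then for each integer $u\ge r$, fewer than $\lceil e^{\beta u}\rceil$ unused indices would satisfy $q_j\le u$. The series $\sum e^{-tq_j}$ would converge for $t>\beta$, contrary to $\gamma=\infty$.

Put $q'_j=u_r$ on $J_r$, and $q'_j=\max\{q_j,j\}$ for all other $j$. The series $\sum e^{-tq'_j}$ converges exactly when $t>\beta$. Take $\nu_m^2=\max\{\lambda_m^2,q'_j/m\}$ on $I_j$, so that $\min_{I_j}m\nu_m^2=q'_j$. ∎

### A3. Proofs of Consistency

*Proof of Theorem 2.* By Lemma 5 and Theorem 1, $f_m-\Pi(z_m)\to0$ a.s. Since $\Pi$ is continuous and $\{z_m\}$ is relatively compact, $\{\Pi(z_m)\}$ is relatively compact with set of limit points $\Pi(b\mathcal E)$. ∎

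*Proof of Theorem 3.* We have $\Pi(z)=f^*$ if and only if $\langle z-f^*,h-f^*\rangle\le0$ for all $h\in F^*$. Maximizing over $z\in b\mathcal E$ and using (6), we obtain for $0\le b<\infty$
$$\Pi(b\mathcal E)=\{f^*\}\iff b\,\sigma(h-f^*)\le\langle f^*,h-f^*\rangle\ \ \forall h\in F^*\iff b\tau\le1.\tag{11}$$
With Theorem 2 this proves (i).

If $\gamma<\infty$ and $\gamma\tau^2>2$, the set of limit points contains $f^*=\Pi(0)$ and another function. The two differ at some $x$, which proves (ii) in this case.

Now let $\gamma=\infty$ and $\tau>0$. Take $h\in F^*$ such that $v=h-f^*$ has $\sigma(v)>0$. Take $\beta$ so large that
$$\sqrt{\beta/2}\,\sigma(v)>\langle f^*,v\rangle\ge0,$$
and let $\nu_m$ be given by Lemma 6. By Lemma 5, a.s. a subsequence of $z_m^{\nu_m}$ converges to a point $z$ with $\langle z,v\rangle=\sqrt{\beta/2}\,\sigma(v)$. By (7),
$$\frac{\nu_m}{\lambda_m}\langle z_m^{\nu_m},h-f_m\rangle\le\langle f_m,h-f_m\rangle .$$
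Suppose that $f_m\to f^*$ in norm. Along the subsequence the inner product on the left tends to $\langle z,v\rangle>0$, and $\nu_m/\lambda_m\ge1$. Hence $\langle z,v\rangle\le\langle f^*,v\rangle$, a contradiction. ∎

*Proof of Corollary 2.* We have $z_m=(\mu_m/\lambda_m)z_m^{\mu_m}$. By Lemma 5, in the first case $z_m\to0$. In the second case $\{z_m\}$ is relatively compact, with limit points in $b\mathcal E$ for some random finite $b$. Apply Theorem 1 and (11). ∎

**Lemma 7** (penalized uniform deviation). *Under Assumption C, for $\mu>0$,*
$$E\sup_{f\in H}\big[R(f)-R_m(f)-\mu\|f\|^2\big]\le\frac{L^2K^2}{\mu m}.$$

*Proof.* Let $\epsilon_i$ be independent random signs. We use the contraction inequality of Meir and Zhang (2003): if $|\phi_i(f)-\phi_i(f')|\le|\chi_i(f)-\chi_i(f')|$ for all $i,f,f'$, then for any function $\psi$,
$$E\sup_f\Big[\psi(f)+\sum_i\epsilon_i\phi_i(f)\Big]\le E\sup_f\Big[\psi(f)+\sum_i\epsilon_i\chi_i(f)\Big].$$
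Put $w=(L/m)\sum_i\epsilon_ik_{x(\omega^i)}$. By symmetrization and contraction, the expectation in the lemma is at most
$$2E\sup_f\Big[\frac1m\sum_i\epsilon_ig(\omega^i,f)-\frac\mu2\|f\|^2\Big]\le2E\sup_f\Big[\langle w,f\rangle-\frac\mu2\|f\|^2\Big]=\frac{E\|w\|^2}{\mu}.$$
Finally, $E\|w\|^2\le L^2K^2/m$. ∎

*Proof of Theorem 4.* In this proof $f_m$ and $z_m$ correspond to $\lambda_m=\mu_m$. Since $f_m$ is feasible in (3), $\|\hat f_m\|\le\|f_m\|$. The constraint in (3) and the optimality of $f_m$ in (2) then give
$$R_m(\hat f_m)+\mu_m\|\hat f_m\|^2\le R_m(f^*)+\mu_m\big(\|f^*\|^2+2L^2K^2\big).\tag{12}$$
Take expectations and apply Lemma 7. Since $1/(m\mu_m)\le\mu_m$ for $m\ge16$, we obtain (4).

Next, $\|\zeta\|\le LK$, so Lemma 4(a) gives $\limsup\|z_m\|^2\le L^2K^2/2$ a.s. The projection $\Pi$ is nonexpansive, so Lemma 5 and Theorem 1 give $\|f_m-f^*\|\le\|z_m\|+o(1)$. By (5) and (7),
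$$R_m(f^*)-R_m(f_m)\le2\mu_m\|z_m\|\,\|f_m-f^*\|\le\mu_m\big(L^2K^2+o(1)\big).$$
Thus a.s. $f^*$ is feasible in (3) for all large $m$, and then $\|\hat f_m\|\le\|f^*\|$.

By (12) and Lemma 2, every weak limit point of $\{\hat f_m\}$ lies in $F^*$. Its norm is at most $\|f^*\|$, so it equals $f^*$. Weak convergence together with $\limsup\|\hat f_m\|\le\|f^*\|$ gives convergence in norm. ∎

### A4. Proofs of the Lower Bounds

Take $\bar x_i$ and $v_r$ from Proposition 1. Let $T_i$ be the unit mass at $(\bar x_i,0)$, and let $Q_i$ be uniform on the two points $(\bar x_i,\pm1)$. Denote by $\mathcal P_r$ the set of mixtures of $Q_1,\dots,Q_r,T_1,\dots,T_{r-1}$ with positive weights.

**Lemma 8** (passage to a uniquely solvable problem). *Suppose that for every $r$ and every law in $\mathcal P_r$, a.s. $\|\tilde f_m\|_\infty>1/2$ infinitely often. Then the same holds for some $P$ with $F^*=\{0\}$.*

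*Proof.* Start with $P_1=Q_1$ and $M_0=1$. Given $P_r\in\mathcal P_r$, choose $M_r\ge\max\{r,M_{r-1}\}$ such that the event
$$G_r=\{\|\tilde f_m\|_\infty>1/2\text{ for some }r\le m\le M_r\}$$
has probability at least $1-2^{-r}$ under $P_r$. Put $\delta_r=2^{-r}/M_r$ and
$$P_{r+1}=(1-\delta_r)P_r+\delta_r(T_r+Q_{r+1})/2 .$$
The laws $P_r$ converge in total variation to a mixture $P$ of all $Q_i$ and $T_i$. All its weights are positive because $\prod(1-\delta_r)>0$.

The total variation distance between $P$ and $P_r$ is at most $2^{1-r}/M_r$. The event $G_r$ depends only on the first $M_r$ observations. Hence under $P$ its complement has probability at most $3\cdot2^{-r}$, and a.s. all but finitely many $G_r$ occur.

The value $f(\bar x_i)=0$ minimizes the expected cost under $Q_i$, and it is the only minimizing value under $T_i$. So the solutions for $P$ are exactly the functions that vanish at all $\bar x_i$. By Proposition 1, $F^*=\{0\}$. ∎

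*Proof of Theorem 5.* Both sufficiency statements follow from Theorem 3(i).

Let $0<\gamma<\infty$ and $P=Q_1$. Then $F^*=\{|f(\bar x_1)|\le1\}$, $f^*=0$ and $\tau=\infty$. Theorem 3(ii) excludes uniform convergence.

Now let $\gamma=\infty$. It suffices to verify the hypothesis of Lemma 8 for $f_m$. Fix a law in $\mathcal P_r$, and put
$$S_m=\sum_{i\le m}y^i1\{x^i=\bar x_r\}.$$
The summands are centered and have positive variance. Applying Lemma 4(b) to the majorants of Lemma 6 with $\beta=1,2,\dots$ gives $\limsup S_m/(m\lambda_m)=\infty$ a.s.

Suppose that $\|f_m\|_\infty\le1/2$. Then $R_m(f_m+tv_r)=R_m(f_m)-tS_m/m$ for $|t|\le1/2$. Optimality of $f_m$ in the direction $v_r$ gives
$$\frac{S_m}{m\lambda_m}=2\langle f_m,v_r\rangle=2\sum_{i\le r}\alpha_{ri}f_m(\bar x_i)\le\sum_{i\le r}|\alpha_{ri}| .$$
Hence a.s. $\|f_m\|_\infty>1/2$ infinitely often. ∎

*Proof of Theorem 6.* (i) Suppose that $e_m(\rho)=o(\mu_m)$ for every $\rho$. We verify the hypothesis of Lemma 8, which contradicts the assumed consistency. The change of measure below is in the spirit of Farrell's (1964) lower bound for sequential tests.

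Fix a law in $\mathcal P_r$ and let $w$ be its weight on $Q_r$. For $0\le\theta<1$ change the masses of $(\bar x_r,\pm1)$ to $w(1\pm\theta)/2$. Write $\Pr_\theta$ for the resulting law of the observations.

For this law $v_r$ is a solution, so $\|f^*\|\le\|v_r\|$. The conditional cost at $\bar x_r$ is convex in $t=f(\bar x_r)$ and equals $1-\theta t$ on $[-1,1]$. So $f(\bar x_r)\le1/2$ implies $R(f)-R(f^*)\ge w\theta/2$. For $\theta>0$, Markov's inequality gives
$$\Pr\nolimits_\theta\{\tilde f_m(\bar x_r)\le1/2\}\le\frac{2e_m(\|v_r\|)}{w\theta}.\tag{13}$$

The likelihood ratio of $m$ observations has second moment $(1+w\theta^2)^m\le e^{m\theta^2}$ under $\Pr_0$. By the Cauchy–Schwarz inequality, every event $A$ determined by these observations satisfies
$$|\Pr\nolimits_\theta A-\Pr\nolimits_0A|\le(e^{m\theta^2}-1)^{1/2},\qquad(\Pr\nolimits_\theta A)^2\le e^{m\theta^2}\Pr\nolimits_0A.\tag{14}$$

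Fix $N$ and put
$$A_j=\{\tilde f_m(\bar x_r)\le1/2\text{ for all }N\le m\le j!\},\qquad\theta_j^2=(\ln j)/j!\,.$$
Assume that $p=\Pr_0(\bigcap_jA_j)>0$. The first inequality in (14), with $m=(j-1)!$, gives $\Pr_{\theta_j}A_{j-1}\ge p-o(1)$. Since $\mu_{j!}/\theta_j\to1$, inequality (13) gives $\Pr_{\theta_j}A_j\to0$. The second inequality in (14), with $m=j!$, now yields
$$\Pr\nolimits_0(A_{j-1}\setminus A_j)\ge\frac{p^2}{4j}\qquad\text{for all large }j.$$
This is impossible, because these events are disjoint and $\sum 1/j=\infty$. So $p=0$ for every $N$. In other words, $\Pr_0$-a.s. $\tilde f_m(\bar x_r)>1/2$ infinitely often, as required.

(ii) Since $\gamma=0$, we have $\lambda_m/\mu_m\to\infty$ along a subsequence. Use the laws above with $r=1$, and put $\kappa=k(\bar x_1,\bar x_1)$ and $\theta=\lambda_m/(2\kappa)$.

Let $\bar y_m$ be the sample mean of the $y^i$. Then $f_m(\bar x_1)$ is the point of $[-1,1]$ nearest to $\kappa\bar y_m/(2\lambda_m)$. Along the subsequence,
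$$Ef_m(\bar x_1)\le\frac{\kappa(\theta+m^{-1/2})}{2\lambda_m}\to\frac14 .$$
The error equals $\theta(1-f_m(\bar x_1))$. Hence $e_m(\|v_1\|)\ge\lambda_m/(4\kappa)$ for all large $m$ in the subsequence, which proves (ii). ∎
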